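# Information Gain About Optimal Policies in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic regret bounds for tabular MDPs charge an agent for everything it learns about its environment. With $S$ states, $A$ actions and $L$ episodes, this can be of order $S^2A\log L$ nats. Lu and Van Roy conjectured an improvement to $\tilde O(SA)$ under suitable conditions, and described their use of the environment in place of the optimal policy as a relaxation. We show that, in the worst case, this relaxation loses nothing to leading order. We construct independent Dirichlet priors under which every algorithm with low regret gains $(\frac12-o(1))S^2A\log L$ nats about the optimal policy alone, which matches the most it could gain about the whole environment. More generally, for horizon $\tau$ and polynomially small $\epsilon$, the worst-case information in an $\epsilon$-optimal policy has order $\min\{S^2A\log(1/\epsilon),\,S\tau\log A\}$ under mild size conditions.

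## 1 Introduction

An agent in an unknown episodic MDP must learn in order to act well, but it need not learn everything. A model has $S^2A$ parameters, whereas a policy only names actions. It is natural to expect that much of the information in the model is irrelevant to decisions.

This expectation matters for regret analysis. Lu and Van Roy [1] bound the Bayesian regret of Thompson sampling and of an optimistic algorithm by $\Gamma\sqrt{LI}$ plus lower-order terms. Here $I$ is the information gained about the MDP, and $\Gamma=\tilde O(\tau^{3/2})$. They prove
$$I\le (S+2)SA\log\big(1+\tau L/(SA)\big)$$
and conjecture that $\tilde O(SA)$ is attainable under appropriate conditions. That would give the dependence on $S$ of the minimax regret, $\tilde O(\tau\sqrt{SAL})$ [2]. Some conditions are needed, since classical asymptotics assign $\frac12\log L$ nats to every regularly sampled parameter [3]. But those asymptotics count irrelevant parameters too. One could still hope to remove the extra factor of $S$ by measuring information about the optimal policy, as Russo and Van Roy [4] do for bandits, or about a coarser learning target.

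We show that no choice of target removes it. For large state and action spaces, long horizons and many episodes, the worst-case information has the following leading terms.

| Quantity | Leading term |
|---|---|
| Upper bound of [1] | $S^2A\log L$ |
| Information about the environment | $\frac12S^2A\log L$ |
| Information about the optimal policy | $\frac12S^2A\log L$ |
| Information about the best target losing $L^{-1/2}$ per episode | $\frac14S^2A\log L$ |

In this regime, targets that add $O(\sqrt L)$ to regret can improve the information bound of [1] by a factor of four and no more. The lower bounds hold for every algorithm with low regret, under priors allowed by [1]. They come from a time-homogeneous MDP whose optimal actions write out measurements of its own transition probabilities, digit by digit.

One closely related line of work replaces the environment by a compressed target [5, 6, 7, 8] and proves upper bounds. Goo and Hong [9] show that maximizing the information ratio and the entropy of a target separately over priors can be loose. We bound the information itself from below, for all targets at once. Wang et al. [10] cover near-optimal nonstationary policies by discretizing the model, and our results identify the best exponent for such covers. Richens et al. [11] recover a world model from an agent that can pursue a rich family of goals. Our example needs only one reward function.

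Another related line studies the complexity of finite-horizon planning. Chatterjee and Ibsen-Jensen [12] use cycles of prime length to give optimal policies long periods. Balaji et al. [13] simulate arithmetic programs by value iteration, and [14] encodes contexts in the remaining time. We borrow these ideas, along with bit extraction and sawtooth iteration from the theory of neural networks [15, 16]. Our task is to make them work with independent Dirichlet rows, tolerate suboptimal actions, and preserve the leading constant.

## 2 Problem formulation

We use the tabular model of [1]. An MDP $M$ has $S$ states, $A$ actions, horizon $\tau$ and a known initial distribution. Its Bernoulli reward means $R(s,a)$ and transition rows $P(s,a)$ do not depend on time.

**Assumption 1.** All reward means and transition rows are independent under the prior. Reward means are Beta with parameters at least $1$. Transition rows are Dirichlet with parameters at least $2/S$.

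A policy $\mu=(\mu^0,\dots,\mu^{\tau-1})$ assigns an action to each state and time. Its expected return is $\overline V^M_\mu$, and its loss is
$$\Delta(M,\mu)=\overline V^M_{\mu^*}-\overline V^M_\mu,$$
where $\mu^*$ is optimal for $M$. An algorithm selects a policy $\mu_\ell$ before each episode. We write $\mathcal H_{L+1}$ for the policies and trajectories of the first $L$ episodes. The Bayesian regret is $\sum_{\ell\le L}\mathbb E\Delta(M,\mu_\ell)$.

**Definition 1.** A random variable $\chi$ is an *$\epsilon$-sufficient target* if $\mathbb E\Delta(M,g(\chi))\le\epsilon$ for some policy-valued function $g$.

Both $M$ and $\mu^*$ are $0$-sufficient. A compressed model or value function is $\epsilon$-sufficient if planning with it loses at most $\epsilon$ on average.

**Definition 2.** An algorithm has *low regret* if its Bayesian regret over $L$ episodes is at most $L/(512S\tau^3)$.

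Throughout, $N=SA\tau$, logarithms are natural, and $c,C$ denote positive universal constants that may change between appearances. Thompson sampling has Bayesian regret $O(\tau S\sqrt{A\tau L\log(NL)})$ under every prior [17], so it has low regret once $L\ge N^C$.

## 3 Preliminaries

### 3.1 Information shared by two estimates

Two accurate estimates of an unpredictable vector must share information. The following is a variant of Fano's inequality. Complete proofs of all statements are in the appendix.

**Lemma 1.** Let $X,X',Z$ be random vectors, and let $E$ be an event on which $\|X-Z\|_\infty\le\delta$ and $\|X'-Z\|_\infty\le\delta$. If $\mathbb P(E,\ \|Z-y\|_\infty\le3\delta)\le e^{-J}$ for every $y$, then
$$I(X;X')\ge\mathbb P(E)J-2.$$

### 3.2 Notation for value iteration

We specify an MDP through a reference kernel $P^\circ$ and a function $f$ from states to $[-\frac14,\frac14]$. Set
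$$R^\circ(s,a)=\tfrac12+P^\circ(s,a)^\top f-f(s)\in[0,1].$$
For any kernel $P$, define $W_0=f$ and
$$Q_h(s,a)=P(s,a)^\top(W_{h-1}-f)+P^\circ(s,a)^\top f,\qquad W_h(s)=\max_aQ_h(s,a).\tag{1}$$
The index $h\le\tau$ counts the steps that remain. On rows where $P=P^\circ$, the recursion is simply $Q_h=P^\top W_{h-1}$. We call $W_h(s)-Q_h(s,a)$ the *gap* of action $a$.

**Lemma 2.** In the MDP $(R^\circ,P)$, the loss of a policy is the expected sum of the gaps along its trajectory, and $\|W_h-f\|_\infty\le\tau/2$. Replacing $P$ by $P'$ changes every $Q_h$ and $W_h$ by at most
$$\tfrac{\tau^2}2\max_{s,a}\|P(s,a)-P'(s,a)\|_1.$$

## 4 Information bounds for learning targets

We begin with the improvements that are possible.

**Proposition 3.** For every prior and algorithm,
$$I(M;\mathcal H_{L+1})\le(S+2)SA\Big[\log\Big(2+\sqrt{\tau L/(SA)}\Big)+4\Big].\tag{2}$$
For every $\epsilon>0$, there is a set $\Pi_\epsilon$ of policies that contains, for each MDP, a policy of loss at most $\epsilon$, and
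$$\log|\Pi_\epsilon|\le\min\Big\{S^2A\log\Big(1+\frac{3S^2A\tau^{3/2}}{\sqrt\epsilon}\Big),\ S\tau\log A\Big\}.\tag{3}$$

The first bound uses the covering argument of Yang and Barron [18]. The second adapts Dudley's approximation of convex sets [19]. Selecting a member of $\Pi_\epsilon$ gives an $\epsilon$-sufficient target with entropy at most (3).

Our main result is that these bounds cannot be improved.

**Proposition 4.** Let $A\ge3$, $\epsilon\ge0$ and $\Lambda=\log\min\{L,1/\epsilon\}$. Suppose that
$$\Lambda\ge C\log N,\qquad \tau\log A\ge C\log N,\qquad S\ge C\log^3\tau.\tag{4}$$
There are an initial distribution and a prior satisfying Assumption 1 such that, for every $\epsilon$-sufficient target $\chi$ and every algorithm with low regret,
$$I(\chi;\mathcal H_{L+1})\ge c\min\{S^2A\Lambda,\ S\tau\log A\}.\tag{5}$$
Further, for each $\eta>0$ there is a constant $C_\eta$ with the following property. If (4) holds with $C_\eta$, and $\tau\log A\ge C_\eta SA\Lambda$, then the prior can be chosen so that
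$$I(\chi;\mathcal H_{L+1})\ge(\tfrac12-\eta)S^2(A-2)\Lambda.\tag{6}$$
Both statements also hold for $I(\chi;M)$, with $\Lambda=\log(1/\epsilon)$.

By Proposition 3, the order in (5) is exact. The constant in (6) is exact when $S,A\to\infty$ with
$$\log N=o(\Lambda),\qquad SA\Lambda=o(\tau\log A),\qquad\log^3\tau=o(S).$$
An example is $A=S$, $\tau=S^3$ and $\Lambda=\log^2S$. Taking $\epsilon=0$ and $\epsilon=L^{-1/2}$ gives the table in Section 1.

The proposition has three further consequences.

* **Regret bounds.** Suppose $\epsilon\le L^{-1/2}$ and $\tau\log A\ge SA\log L$. Then a bound of the form $\Gamma\sqrt{L\,I(\chi;\mathcal H_{L+1})}$ is at least $c\Gamma S\sqrt{AL\log L}$ for some prior, whichever target is used.
* **Entropy of the optimal policy.** Taking $\epsilon=0$ shows that $\mu^*$ can have entropy of order $S\tau\log A$, even for $\tau$ as large as $e^{cS^{1/3}}$. Up to a constant, this is the entropy of a uniformly random policy, although the dynamics do not depend on time.
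* **Memory.** An agent with regret at most $\epsilon L$ has expected loss at most $\epsilon$ in some episode. If it selects its policy from a stored bit string and independent randomness, that string needs $c\min\{S^2A\log(1/\epsilon),S\tau\log A\}$ bits. By contrast, $\tilde O(SA)$ memory suffices for discounted problems with a generative model [20].

## 5 Examples

We first construct two states whose actions record the digits of a number. We then use copies of them to prove Proposition 4. A final example explains the simulations that supported the conjecture in [1].

Fix positive integers $k,p,q$ with $33kpq\le\tau$, and put
$$b=2A-3,\qquad\lambda=\frac1{8\tau},\qquad\gamma=1-\frac1\tau,\qquad w=\frac\lambda{4S\tau}.$$
There is an absorbing *ground state*. Unless stated otherwise, $f$ is zero, and all unspecified transition probability goes to ground.

### 5.1 Digit registers

Cycles of small coprime lengths let us make an action attractive at chosen times.

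**Lemma 5.** There are pairwise coprime integers $T_0\in(k,2k]$, $T_1\in(p,3p]$ and $T_2\in(q,5q]$, with $T_0$ even, and a closed set of $O(\log^3\tau)$ clock states with values of $f$, such that the following holds. For each $T\in\{T_0,2T_1,2T_2\}$ and each residue $r$, some distribution $\omega$ on clock states satisfies
$$\omega^\top W_{h-1}=\lambda\ \text{ if }h\equiv r\pmod T,\qquad\omega^\top W_{h-1}\le-\lambda\ \text{ otherwise}.$$

We call an action with this transition row a *trigger*, and say that it *fires* when $h\equiv r\pmod T$.

Add two states, $e$ and $z$. State $e$ has $f(e)=\lambda$ and one trigger, firing at $h\equiv0\pmod{T_0}$. State $z$ has one trigger, firing at $h\equiv1\pmod{T_0}$, and its other actions stay at $z$ with probability $\gamma/b^2$. Then
$$W_h(e)=\lambda\mathbf 1\{T_0\mid h\}\quad(h\ge0),\qquad W_h(z)=\lambda(\gamma/b^2)^{(h-1)\bmod T_0}\quad(h\ge1).\tag{7}$$

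A *register* for a set of states $\mathcal G$ consists of two further states, $u$ and $v$. Each has one load action and $A-1$ digit actions.

* The load action moves to $e$ with probability $\frac12$. At $u$, it also moves to each state of $\mathcal G$ with probability $w/(2\lambda)$.
* Digit actions are labelled by $a\in\{0,\dots,b\}$, with even labels at $u$ and odd labels at $v$. Action $a$ moves to $u$, $v$ and $z$ with respective probabilities
$$\gamma\frac ab,\qquad\gamma\Big(1-\frac ab\Big),\qquad\gamma\frac w\lambda\beta_a,\qquad\text{where }\ \beta_a=\frac{b^2-a^2+\mathbf 1\{a\text{ even}\}}{2b^2}.$$

These probabilities sum to at most one, because $\beta_a\in[0,1]$ and $w/\lambda=1/(4S\tau)$. The *input* of the register is
$$y(h)=\frac1{2\lambda}\sum_{s\in\mathcal G}W_h(s).$$

**Lemma 6.** Suppose that the input always lies in $[0,1]$. Let $h$ be a multiple of $T_0$ with $h+k+1\le\tau$. There is a fixed function $\hat y$ of the actions chosen at $u$ and $v$ with $h+2,\dots,h+k+1$ steps remaining such that, if all these actions have gap at most $\zeta$, then
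$$|\hat y-y(h)|\le b^{-k}+6b^k\zeta/w.$$

Each digit improves precision by a factor $b$ and reduces the stakes by about $b^2$. This is the origin of the constant $\frac12$ in (6).

### 5.2 Tabular MDPs whose policies record the model

Choose positive integers $n,m$ with
$$p\le n,\qquad m\lceil q/(A-2)\rceil\le n,\qquad n+2m+C_0\log^3\tau\le S.\tag{8}$$
Here $C_0\log^3\tau$ bounds the number of clock states plus four, and $C_0$ is universal. Introduce $n$ *data states*, whose actions are as follows.

* The first action goes to ground.
* Among the data states, $p$ are *probes*, labelled $j=0,\dots,p-1$. The second action of probe $j$ is a trigger firing when $h$ is odd and $h\equiv j\pmod{T_1}$.
* Form $m$ disjoint groups of $\lceil q/(A-2)\rceil$ data states, which may include probes. In each group, choose $q$ of the remaining state-action pairs and label them $r=0,\dots,q-1$. We call these the *uncertain rows*. In the reference kernel, row $r$ is a trigger firing when $h$ is even and $h\equiv r\pmod{T_2}$.

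Give each group a register. Add an initial state at which every action stays put with probability $\gamma$ and otherwise moves to a uniformly random state. Any unused states go to ground. This completes $P^\circ$ and $f$.

For the prior, let $\sigma=\lambda/(24S\tau^2)$ and $K=9S(N/\sigma)^2$. Each uncertain row $x$ has law $\mathrm{Dirichlet}(\mathbf 1+KP^\circ(x))$. Every other row has law $\mathrm{Dirichlet}(\mathbf 1+K'P^\circ(x))$. Each reward mean has law $\mathrm{Beta}(1+K'R^\circ,\,1+K'(1-R^\circ))$. The finite constant $K'$ is chosen in Appendix D. All draws are independent, so Assumption 1 holds.

The schedule raises the value of probe $j$, then selects row $x$, then loads the result into a register. The register therefore reads a number that depends on $P(x,j)$. Because the periods are coprime, every pair $(x,j)$ gets a turn.

**Proposition 7.** Under this prior, every $b^{-2k}$-sufficient target satisfies
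$$I(\chi;M)\ge mpq\,(k\log b-C\log N).$$
If $L\ge b^{2k}$, the same bound holds for $I(\chi;\mathcal H_{L+1})$ under every algorithm with low regret.

Proposition 4 follows by choosing $n,m,p,q$ and $k$.

### 5.3 Sparse Dirichlet priors

The conjecture in [1] was derived from a proposed bound of $C\log S\log n$ on the information in $n$ samples from a single row. Its simulations used the prior below, for which we can give the exact order.

**Proposition 8.** Let $S\ge4$ and $n\ge2$. If $s_1,\dots,s_n$ are conditionally i.i.d. draws from $\theta\sim\mathrm{Dirichlet}(\frac2S,\dots,\frac2S)$, then
$$I(\theta;s_1,\dots,s_n)=\Theta\big(\log n\,(\log S+\min\{S,\log n\})\big).$$

For this prior, the proposed bound is right when $n$ is polynomial in $S$. It fails in general, but by at most a factor of order $\log n$. Few categories are ever observed, a feature also exploited in the Dirichlet-multinomial bounds of Jeon and Van Roy [21]. Sparsity of the prior can thus remove the factor of $S$, while a change of target cannot.

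## 6 Conclusion

In time-homogeneous finite-horizon MDPs, the optimal policy can account for almost all the information that an agent is able to gather about the model. The worst-case information term of [1] is therefore optimal in order, including its logarithm, for all sufficiently accurate targets once the horizon is long enough.

Our lower bounds concern information, and do not say that these instances have large regret. They leave room for analyses whose coefficient $\Gamma$ adapts to the prior. Our priors also depend on the required precision, and are very concentrated outside the uncertain rows. It remains open what happens under a fixed prior such as the uniform one, and whether $A-2$ can be replaced by $A$ in (6) when $A$ is fixed.

## References

[1] X. Lu and B. Van Roy. Information-theoretic confidence bounds for reinforcement learning. NeurIPS, 2019.

[2] M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

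[3] B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. IEEE Transactions on Information Theory, 1990.

[4] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[5] S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.

[6] D. Arumugam and B. Van Roy. Deciding what to model: Value-equivalent sampling for reinforcement learning. NeurIPS, 2022.

[7] B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS, 2022.

[8] A. Moradipari, M. Pedramfar, M. Shokrian Zini and V. Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. NeurIPS, 2023.

[9] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[10] R. Wang, S. S. Du, L. F. Yang and S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.

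[11] J. Richens et al. General agents need world models. ICML, 2025.

[12] K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

[13] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019.

[14] Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.

[15] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[16] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[17] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

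[19] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 1974.

[20] Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[21] H. J. Jeon and B. Van Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.

## A Proofs for Section 3

**Proof of Lemma 1.** We may assume $\mathbb P(E)>0$. Given $E$, the event $\|X-X'\|_\infty\le2\delta$ has probability one. Under the product of the conditional marginals, it has probability at most $e^{-J}/\mathbb P(E)$, because on $E$ the inequality $\|X-y\|_\infty\le2\delta$ implies $\|Z-y\|_\infty\le3\delta$. By data processing, the mutual information given $E$ is at least $J+\log\mathbb P(E)$. Hence
$$I(X;X')\ge I(X;X'\mid\mathbf 1_E)-\log2\ge\mathbb P(E)J-1/e-\log2.\qquad\square$$

**Proof of Lemma 2.** Substitution in Bellman's equation shows that the optimal value and action-value functions with $h$ steps remaining are $h/2+W_h-f$ and $h/2+Q_h-f$. They lie in $[0,h]$, so $\|W_h-f\|_\infty\le\tau/2$. Telescoping optimal values along a trajectory gives the formula for the loss. Finally, (1) gives
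$$Q_h-Q'_h=(P-P')^\top(W_{h-1}-f)+P'^\top(W_{h-1}-W'_{h-1}).\tag{9}$$
So the sup-norm discrepancy grows by at most $\frac\tau2\max_{s,a}\|P(s,a)-P'(s,a)\|_1$ per step. $\square$

## B Proofs for Section 4

**Proof of Proposition 3.** Let $J=\lceil\sqrt{\tau L/(SA)}\rceil$. For a probability vector $p$ with $n$ entries, put
$$u_i=(\lfloor J\sqrt{p_i}\rfloor+1)/J,\qquad p'_i=u_i^2\Big/\sum_ju_j^2.$$
Using $\log x\le x-1$ twice,
$$D(p\|p')\le\sum_i\Big(p_i\log\frac{p_i}{u_i^2}-p_i+u_i^2\Big)\le\sum_i\frac{(u_i^2-p_i)^2}{u_i^2}\le\frac{4n}{J^2}.$$
Round every transition and reward distribution in this way. There are at most $(J+1)^{(S+2)SA}$ rounded MDPs. By the chain rule, the divergence between the history laws of an MDP and its rounding is at most $4(S+2)\tau L/J^2\le4(S+2)SA$.

Mutual information is at most the expected divergence from any fixed law of the history. Taking the uniform mixture over rounded MDPs proves (2).

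For (3), the set of all policies gives the second term. For the first, describe an MDP by a vector $\theta$ in a convex subset of $[0,1]^{S^2A}$, omitting one coordinate from each transition row. A policy's value is a sum of $\tau$ products of at most $\tau$ matrix or vector factors, each affine in $\theta$. Each factor has $\ell_\infty$ operator norm at most $1$, and its partial derivatives have norm at most $2$. The first and second partial derivatives of the value are therefore bounded by $2\tau^2$ and $4\tau^3$. Its Hessian has norm at most $\kappa=4\tau^3S^2A$.

Let $\mu$ be a selected optimal policy at $\theta$, let $g$ be the gradient of its value there, and set $z=g+2\kappa\theta$. Define $\mu',g',z'$ likewise at $\theta'$. Expand the value of $\mu$ about $\theta$ and that of $\mu'$ about $\theta'$. Adding the two expansions gives
$$\begin{aligned}\Delta(\theta',\mu)+\Delta(\theta,\mu')&\le\langle g'-g,\theta'-\theta\rangle+\kappa\|\theta'-\theta\|_2^2\\&=\langle z'-z,\theta'-\theta\rangle-\kappa\|\theta'-\theta\|_2^2\le\frac{\|z'-z\|_2^2}{4\kappa}.\end{aligned}$$
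All vectors $z$ lie in a cube of side $3\kappa$. Divide it into cubes of side $2\sqrt{\kappa\epsilon/(S^2A)}$, and keep one selected policy from each occupied cube. That policy has loss at most $\epsilon$ in every MDP mapped to its cube. Counting cubes proves (3). $\square$

**Proof of Proposition 4.** We apply Proposition 7, which is available whenever $2k\log b\le\Lambda$. Note that $A\le b\le2A$.

For (5), take
$$n=m=\lfloor S/4\rfloor,\qquad k=\min\{\lfloor\Lambda/(2\log b)\rfloor,\lfloor\tau/33\rfloor\}.$$
With a large enough constant in (4), we have $k\ge1$, and the term subtracted in Proposition 7 is at most half of $k\log b$. Put
$$B=\lfloor\tau/(33k)\rfloor,\qquad p=\min\{n,B\},\qquad q=\min\{A-2,\lfloor B/p\rfloor\}.$$
Then (8) holds, $33kpq\le\tau$, and $pq\ge\min\{n(A-2),B/2\}$. The information is therefore at least
$$\tfrac12mpq\,k\log b\ge c\min\{S^2Ak\log b,\ S\tau\log b\}.$$
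Either possible value of $k$ gives (5).

For (6), fix a large integer $\nu$ depending only on $\eta$, and take
$$m=\Big\lfloor\frac{S-C_0\log^3\tau}{\nu+2}\Big\rfloor,\qquad n=p=\nu m,\qquad q=\nu(A-2),\qquad k=\Big\lfloor\frac\Lambda{2\log b}\Big\rfloor.$$
Then (8) holds, and $33kpq\le17\nu SA\Lambda/\log A\le\tau$ for large $C_\eta$. The resulting bound is at least
$$n^2(A-2)(\Lambda/2-C\log N).$$
Choosing $\nu$ and then $C_\eta$ large makes $n/S$ arbitrarily close to $1$ and $(\log N)/\Lambda$ arbitrarily small. This proves (6). The same choices give the statements about $I(\chi;M)$. $\square$

## C Digit registers

**Proof of Lemma 5.** Divide the first $3\lceil\log_2\tau\rceil$ primes above $5$ into three equal pools. By Chebyshev's estimate, the largest of these primes, $p_*$, is $O(\log^2\tau)$. Assign the pools to $(x,\pi)=(k,2),(p,3),(q,5)$.

In each pool, multiply primes in order for as long as the product stays at most $x$. The product of the whole pool exceeds $\tau$, so we stop in $(x/p_*,x]$. Then multiply by the least power of $\pi$ that takes the result above $x$. This power is at least $\pi$ and at most $5p_*$. The three results are $T_0,T_1,T_2$.

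Create a cycle of length $2$, and one for each prime or prime power used above. This takes $O(\log^3\tau)$ states. On a cycle, every action moves from position $i$ to $i-1$. Set $f=\lambda$ at position $0$ and $f=-\frac14$ elsewhere. Then $W_{h-1}(r-1)=f(r-h)$.

Each $T$ in the statement is a product of at most $\tau$ pairwise coprime cycle lengths. Let $\omega$ be uniform over the positions $r-1$ of those cycles. If $h\equiv r\pmod T$, the average value is $\lambda$. Otherwise some entry is $-\frac14$, and the average is at most $\lambda-1/(4\tau)=-\lambda$. $\square$

**Proof of Lemma 6.** For a multiple $h$ of $T_0$, set $y_0=y(h)$. Let $y_{i+1}\in[0,1]$ be the distance from $by_i$ to the nearest odd integer, and put $w_i=w(\gamma/b^2)^i$. We first prove by induction on time that, for $0\le i<T_0$,
$$\gamma^i\frac\lambda2\le W_{h+1+i}(v)\le\frac\lambda2,\qquad W_{h+1+i}(u)-W_{h+1+i}(v)=w_iy_i.\tag{10}$$

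With one step remaining, digit actions have value zero. Loading is then optimal, which gives (10) for $h=i=0$.

Suppose that (10) holds. By (7), digit action $a$ with $h+2+i$ steps remaining has value
$$\gamma\big[W_{h+1+i}(v)+w_i\phi_a(y_i)\big],$$
where
$$\phi_a(y)=\frac{ay}b+\beta_a=\frac{1+y^2}2+\frac{\mathbf 1\{a\text{ even}\}-(by-a)^2}{2b^2}.\tag{11}$$
We have $0\le\phi_a\le2$, $\gamma^\tau\ge\frac14$ and $\gamma(\lambda/2+2w)<\lambda/2$. So all digit values lie in $[\lambda/8,\lambda/2)$.

If $i+1=T_0$, load actions have value at least $\lambda/2$. They are optimal, which gives (10) at the start of the next period.

If $i+1<T_0$, load actions have value at most $w<\lambda/8$, so digit actions are optimal. The nearest even and odd labels are at distances $1-y_{i+1}$ and $y_{i+1}$ from $by_i$. By (11), the new difference between $u$ and $v$ is
$$\frac{\gamma w_i}{2b^2}\big[1-(1-y_{i+1})^2+y_{i+1}^2\big]=w_{i+1}y_{i+1}.$$
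The bounds on the new value of $v$ follow from $0\le\phi_a\le2$. This proves (10).

Now fix $i<k$. Let $a$ and $a'$ be the actions chosen at $u$ and $v$ with $h+2+i$ steps remaining. A load action has gap at least $\lambda/8-w\ge2w$, while a digit action has gap at most $2w$. We may therefore replace any load action by a fixed digit action without increasing its gap.

By (11), the gap bound says that
$$(by_i-a)^2-(1-y_{i+1})^2\qquad\text{and}\qquad(by_i-a')^2-y_{i+1}^2$$
both lie in $[0,2\zeta/w_{i+1}]$. Subtracting them gives
$$\big|(a-a')(2by_i-a-a')-(2y_{i+1}-1)\big|\le2\zeta/w_{i+1}.$$
The labels have opposite parity, so $|a-a'|\ge1$. Define $\hat y_k=0$ and, working backwards,
$$\hat y_i=\frac1{2b}\Big(a+a'+\frac{2\hat y_{i+1}-1}{a-a'}\Big).$$
Then
$$|\hat y_i-y_i|\le b^{-1}\big(|\hat y_{i+1}-y_{i+1}|+\zeta/w_{i+1}\big).$$
Since $w_i\ge wb^{-2i}/4$ and $b\ge3$, the estimate $\hat y=\hat y_0$ has error at most
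$$b^{-k}+\frac{4\zeta}w\sum_{i=1}^kb^i\le b^{-k}+\frac{6b^k\zeta}w.\qquad\square$$

## D Tabular MDPs

**Proof of Proposition 7.** Let $d=mpq$. Note that $1/\lambda$, $1/w$, $1/\sigma$ and $K$ are all at most $N^C$.

Let $\tilde M$ have the uncertain rows of $M$, with all other rows and all rewards at their reference values. Below, $W$ and $Q$ refer to $\tilde M$, and $W^\circ$ refers to the reference MDP.

*Step 1: two likely events.* Let $G$ be the event that $\|P(x)-P^\circ(x)\|_1\le\sigma$ for every uncertain row $x$. The Dirichlet mean and variance give
$$\mathbb E\|P(x)-P^\circ(x)\|_1\le\sqrt{S/K}+2S/K\le\sigma/N.$$
By Markov's inequality and a union bound, $\mathbb P(G)\ge1-1/\tau$.

Let $G'$ be the event that every policy satisfies
$$|\Delta(M,\mu)-\Delta(\tilde M,\mu)|\le\min\{b^{-2k},\lambda/(32S\tau)\}$$
and has trajectory laws in $M$ and $\tilde M$ within total variation distance $1/(8S\tau)$. There are finitely many policies, and these quantities are uniformly continuous in the MDP. We can therefore fix $K'$ so large that $\mathbb P(G')\ge1-1/\tau$.

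On $G$, Lemma 2 shows that an uncertain row has value in $[\lambda/2,3\lambda/2]$ when its reference trigger fires, and at most $-\lambda/2$ otherwise. At most one trigger fires in each group at any time. Data states with no firing trigger have value zero. Hence every register input lies in $[0,1]$, and Lemma 6 applies.

*Step 2: a good policy reveals $d$ measurements.* Consider an uncertain row $x$ with label $r$, and a probe $j$. The Chinese remainder theorem gives $h=h(x,j)\in[T_0,T_0T_1T_2]$ with
$$h\equiv0\pmod{T_0},\qquad h-1\equiv j\pmod{T_1},\qquad h\equiv r\pmod{T_2}.$$
This $h$ is even, and $h+k+1\le32kpq<\tau$. Define
$$F_{xj}=Q_{h(x,j)}(x)/(2\lambda).$$
The vector $F\in\mathbb R^d$ is a function of the uncertain rows. On $G$, the entry $F_{xj}$ is the input at index $h(x,j)$ of the register for the group containing $x$.

Under any policy in $\tilde M$, every state is visited at every time $1\le t<\tau$ with probability at least $\gamma^{t-1}/(S\tau)\ge1/(4S\tau)$. By Lemma 2, each action prescribed by $\mu$ at these times has gap at most
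$$4S\tau\,\Delta(\tilde M,\mu).\tag{12}$$
Lemma 6 thus supplies a fixed decoder $\hat F$ such that, on $G\cap G'$,
$$\|\hat F(\mu)-F\|_\infty\le N^C\big(b^{-k}+b^k\Delta(M,\mu)\big)\quad\text{for every }\mu.\tag{13}$$

*Step 3: the measurements are unpredictable.* Write
$$P(x)=\sum_{j<p}\xi_{xj}\mathbf e_j+\Big(1-\sum_{j<p}\xi_{xj}\Big)\omega_x,$$
where $\mathbf e_j$ is the point mass at probe $j$ and $\omega_x$ is a distribution on the other states. Under the Dirichlet law, $\xi_x$ is independent of $\omega_x$. Its density is at most $\Gamma(K+S)/\Gamma(K+S-p)\le(K+S)^p$, where $\Gamma$ here denotes the gamma function.

Fix all the $\omega_x$. Take two arrays $\xi,\xi'$ for which $G$ holds, and put $t=\|\xi-\xi'\|_\infty$. Corresponding rows differ by at most $2St$ in $\ell_1$. Also $\|\omega_x-P^\circ(x)\|_1\le3\sigma$, because $\sum_j\xi_{xj}\le\sigma$. We make three estimates in (9), at row $x$ and index $h=h(x,j)$.

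* The second term is at most $S\tau^2\sigma t$ in absolute value. Indeed, $W=W'$ on clock states, $P'(x)$ has mass at most $\sigma$ elsewhere, and $\|W-W'\|_\infty\le S\tau^2t$.
* Replacing $W$ by $W^\circ$ in the first term costs at most $2St\cdot\tau^2\sigma/2$.
* In $P(x)-P'(x)=\sum_i(\xi_{xi}-\xi'_{xi})(\mathbf e_i-\omega_x)$, replacing $\omega_x$ by $P^\circ(x)$ then costs at most $St\cdot3\sigma\cdot\tau/2$.

The total error is at most $4S\tau^2\sigma t=\lambda t/6$.

At index $h-1$, probe $j$ has reference value $\lambda$ and the other probes have value zero. Row $x$ fires at index $h$ but not at index $1$, so
$$P^\circ(x)^\top(W^\circ_{h-1}-f)=\lambda-P^\circ(x)^\top f=:\lambda\kappa_x,$$
where $\kappa_x\ge2$ does not depend on $j$. It follows that
$$|2(F_{xj}-F'_{xj})-z_{xj}|\le\frac t6,\qquad z_{xj}=(\xi_{xj}-\xi'_{xj})-\kappa_x\sum_{i<p}(\xi_{xi}-\xi'_{xi}).$$
The last relation can be inverted:
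$$\xi_{xj}-\xi'_{xj}=z_{xj}-\frac{\kappa_x}{\kappa_xp-1}\sum_{i<p}z_{xi}.$$
Thus $t\le3\|z\|_\infty$, and so $\|F-F'\|_\infty\ge t/12$.

Consequently, the arrays $\xi$ satisfying $G$ and $\|F-y\|_\infty\le\delta$ fit in a cube of side $24\delta$. Applying the density bound and integrating over the $\omega_x$ gives, for all $y$ and $\delta$,
$$\mathbb P(G,\ \|F-y\|_\infty\le\delta)\le\big(24(K+S)\delta\big)^d.\tag{14}$$

*Step 4: the history reveals the measurements.* Suppose that the algorithm has low regret and $L\ge b^{2k}$. We may assume $L\ge1024N^3$, since otherwise the claimed bound is trivial for a suitable $C$.

Call episode $\ell$ good if $\Delta(M,\mu_\ell)\le\lambda/(32S\tau)=1/(256S\tau^2)$. By Definition 2 and Markov's inequality, at least half the episodes are good with probability at least $1-1/\tau$.

On $G\cap G'$, (12) bounds the gaps of a good episode's policy by $\lambda/4$. When an uncertain row fires, every other action at its state has gap at least $\lambda/2$. The policy therefore selects row $x$ at index $h(x,0)$. Since $h(x,0)\ge2$, the successor state is recorded. So each good episode provides a sample from $x$ with probability at least $1/(8S\tau)$, conditional on $M$, the past and $\mu_\ell$.

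For each row, the number of episodes providing a sample, minus the sum of these conditional probabilities, is a martingale with variance at most $L$. By Chebyshev's inequality and a union bound, all these differences are at most $L/(32S\tau)$ in absolute value, except with probability $SA(32S\tau)^2/L\le1/\tau$. On the events just described, every uncertain row has at least $n_0=\lceil L/(32S\tau)\rceil$ samples.

Realize the recorded successors of each row as a sequence drawn in advance, i.i.d. given $M$. The empirical law of its first $n_0$ terms has expected $\ell_1$ error at most $\sqrt{S/n_0}$. All these errors are therefore at most $N\sqrt{S/n_0}$, except with probability $1/\tau$.

Let $\check F$ be $F$ evaluated at the empirical rows, or zero if too few samples are available. This is a function of $\mathcal H_{L+1}$. By Lemma 2, on $G\cap G'$ and outside an event of probability $3/\tau$,
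$$\|\check F-F\|_\infty\le N^C/\sqrt L\le N^Cb^{-k}.\tag{15}$$

*Step 5: conclusion.* Let $\mu=g(\chi)$ have expected loss at most $b^{-2k}$. Its loss is at most $\tau b^{-2k}$ with probability at least $1-1/\tau$. By (13) and (15), there is an event $E\subseteq G$ of probability at least $1-6/\tau$ on which both $\hat F(\mu)$ and $\check F$ are within $\delta=N^Cb^{-k}$ of $F$.

By (14), Lemma 1 applies with $J=d(k\log b-C\log N)$, which we may assume is positive. Data processing gives
$$I(\chi;\mathcal H_{L+1})\ge(1-6/\tau)J-2.$$
Since $k\le\tau/33$, we have $6J/\tau\le d\log b\le d\log N$. Enlarging $C$ proves the bound for the history. Using $F$ itself in place of $\check F$, and omitting Step 4, proves the bound for $I(\chi;M)$. $\square$

## E Sparse Dirichlet priors

**Proof of Proposition 8.** Let $\psi$ be the digamma function, and put $\varphi(x)=x(\psi(x+1)-\log x)$. One sample from a Dirichlet row with parameters $\alpha_i$ and total $\bar\alpha$ carries information
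$$\frac1{\bar\alpha}\Big(\sum_i\varphi(\alpha_i)-\varphi(\bar\alpha)\Big);$$
see [1, Appendix C]. The standard bounds
$$\log(x+\tfrac12)\le\psi(x+1)\le\min\{\log(x+1),\ \log x+\tfrac1{2x}\}$$
give
$$x\log\big(1+\tfrac1{2x}\big)\le\varphi(x)\le\min\big\{x\log(1+\tfrac1x),\ \tfrac12\big\}.$$
The lower bound is increasing in $x$.

Suppose that $K_t$ categories have appeared after $t$ samples. Their posterior parameters exceed $1$, and the other parameters equal $2/S$. Hence
$$\max\{2\log(1+S/4),\ K_t\log\tfrac32\}\le\sum_i\varphi(\alpha_i)\le2\log(1+S/2)+K_t/2.$$
Since $S\ge4$ and $0\le\varphi(\bar\alpha)\le\frac12$, the next sample carries information $\Theta((\log S+K_t)/(t+2))$.

By the Pólya urn representation,
$$\mathbb EK_t=S\Big[1-\prod_{i=0}^{t-1}\Big(1-\frac2{S(i+2)}\Big)\Big]=\Theta(\min\{S,\log(t+1)\}),$$
where we used $e^{-2x}\le1-x\le e^{-x}$ for $0\le x\le\frac14$. Summing over $t<n$ with the chain rule of mutual information completes the proof. $\square$
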